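# Strong Minima with Unbounded Controls: Characterizations of Quadratic Growth, and Undecidability

Claude

*Autonomous unpublished manuscript*

We study strong local minima with no bound on the competing controls and no convexity or growth assumption on the running cost. For normal trajectories of systems with linear growth that have a stopping property, strong quadratic growth is equivalent to bounded strong quadratic growth together with a pointwise coercivity condition. For time-dependent polynomial Lagrangians with fixed endpoints, it is characterized by local conditions at finitely many instants and a corrected Jacobi condition. We then prove that no effective criterion exists. In some fixed dimension, for polynomial Lagrangians of degree four in the velocity and extremals satisfying the strengthened conditions of Legendre, Weierstrass and Jacobi, both strong minimality and strong quadratic growth are $\Sigma^0_2$-complete.

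## 1. Introduction

A strong minimum is optimal among all trajectories with a nearby state, however large their controls may be. This paper asks how such minima can be recognized when nothing is assumed about the cost of large controls.

The question is an old one. Bolza [3] showed, with the integrand $a\dot y^2-4by\dot y^3+2bt\dot y^4$, that the strengthened conditions of Legendre, Jacobi and Weierstrass along an extremal do not imply a strong minimum. He then found a fifth necessary condition [4], and Hahn [10] showed that the five together are still not sufficient.

Later theories avoid this difficulty in one of two ways. Classical sufficiency theorems require the Weierstrass condition on a whole neighborhood of the extremal, which is not necessary; see Hestenes [11]. Recent constructions of fields, such as [2], likewise use the maximized Hamiltonian on a neighborhood. The theory of no-gap conditions instead bounds the controls, and treats *bounded strong* minima; see Milyutin and Osmolovskiĭ [14], Osmolovskiĭ [15], and Bonnans, Dupuis and Pfeiffer [6]. Our starting point is the paper of Bonnans and Osmolovskiĭ [7]. It defines quadratic growth for strong solutions, but characterizes it only for weak and bounded strong ones. We know of no earlier characterization in the strong case that is free of hypotheses at infinity.

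We obtain three results.

1. For a normal trajectory of a system with linear growth that can stop near the trajectory (Definition 3.1), exactly one condition is missing, and it is pointwise (Theorem 3.3). This covers all autonomous problems of the calculus of variations with fixed endpoints and $C^2$ integrand.
2. For time-dependent polynomial Lagrangians with fixed endpoints, the pointwise condition can fail at finitely many instants. We characterize quadratic growth by a local condition at these instants and an additional term in the Jacobi condition (Theorem 4.3). Both are defined by auxiliary variational problems.
3. These auxiliary problems cannot be replaced by any effective test. In some fixed dimension, neither the polynomial Lagrangians for which $y=0$ is a strong minimum, nor those for which it is not, are recursively enumerable. This holds even when all the strengthened classical conditions are satisfied, and it also holds for quadratic growth (Theorem 5.2 and Corollary 5.3).

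By the third result, the list of conditions that Bolza and Hahn began to extend has no effective completion for vector-valued problems. We do not settle decidability for a scalar unknown.

The proof of Theorem 2.3 follows the scheme of decomposition and restoration of [7]. The concentration argument in Theorem 3.3 is akin to the proof that superposition operators must satisfy growth conditions [12]. Encoding Diophantine equations by trigonometric functions and algebraic differential equations goes back to Richardson [16] and Adler [1]; see [5] for a use of Hilbert's tenth problem in quantum control. What is new in Section 5 is that the encoding fits in an arbitrarily thin tube around an extremal that is nondegenerate in every classical sense.

Section 2 states the problem and gives a sufficient condition. Section 3 treats systems that can stop, Section 4 treats polynomial Lagrangians, and Section 5 proves undecidability.

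## 2. Strong minima

### 2.1. Setting

We minimize
$$J(w):=\int_0^T\ell(u(t),y(t))\,dt+\phi(\eta),\qquad w=(u,y),\quad \eta:=(y(0),y(T)),$$
over $u\in L^\infty(0,T;\mathbb R^m)$ and $y\in W^{1,\infty}(0,T;\mathbb R^n)$, subject to
$$\dot y=f(u,y),\qquad u(t)\in U\ \text{ a.e.},\qquad \Phi(\eta)\in K:=\{0\}\times\mathbb R^{r_2}_-. \tag{P}$$
The maps $\ell,f,\phi,\Phi$ are $C^2$ and $U$ is closed. A *trajectory* is a pair satisfying the first two constraints. It is *feasible* if $d(w):=\operatorname{dist}(\Phi(\eta),K)$ vanishes.

Fix a feasible $\bar w$, and set
$$\Gamma:=\bar y([0,T]),\qquad U_M:=\{v\in U;\ |v|\le M\},\qquad H(u,y,p):=\ell(u,y)+pf(u,y).$$
We assume throughout that the dynamics have linear growth:
$$|f(u,y)|+|f_y(u,y)|\le C(1+|u|)\quad\text{for all } u \text{ and all } y \text{ near } \Gamma. \tag{1}$$
All our statements are local in $y$, so after a cutoff we may suppose that (1) holds everywhere. By Gronwall's lemma, the state then depends continuously, in the uniform norm, on $(u,y(0))\in L^1\times\mathbb R^n$. The letter $C$ denotes constants that may change from line to line.

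As in [7], $\bar w$ has *strong quadratic growth* if there are $\alpha,\varepsilon>0$ such that
$$J(w)\ge J(\bar w)+\alpha\|w-\bar w\|_2^2\quad\text{for all feasible } w \text{ with } \|y-\bar y\|_\infty\le\varepsilon. \tag{2}$$
It has *bounded strong quadratic growth* if, for each $M$, this holds among controls with $\|u\|_\infty\le M$, with $\alpha$ and $\varepsilon$ depending on $M$. We compare the two notions by means of the *coercivity condition*: for some $c>0$ and some $C$,
$$\ell(v,y)\ge c|v|^2-C\quad\text{for all } v\in U \text{ and all } y \text{ in a neighborhood of } \Gamma. \tag{3}$$

**Definition 2.1.** The trajectory $\bar w$ is *normal* if there is no pair $(\mu,p)$ with $0\ne\mu\in N_K(\Phi(\bar\eta))$ and
$$-\dot p=pf_y(\bar w),\qquad(-p(0),p(T))=\mu\Phi'(\bar\eta),\qquad pf(\bar w)\le pf(v,\bar y)\ \text{ for all } v\in U,\text{ a.e.}$$

### 2.2. Restoration of the initial-final constraints

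The next lemma is a variant of a standard application of Ekeland's principle. What matters here is that its constants do not depend on $\|u\|_\infty$.

**Lemma 2.2.** *Let $\bar w$ be normal. There exist $M_0>\|\bar u\|_\infty$, $C_0$ and $\delta_0>0$ with the following property. For any trajectory $w$ with $\|u-\bar u\|_1+|y(0)-\bar y(0)|\le\delta_0$, there is a feasible $w'$ such that*
$$\operatorname{meas}\{u'\ne u\}+|y'(0)-y(0)|\le C_0\,d(w),\qquad |u|,|u'|\le M_0\ \text{ on }\{u'\ne u\}.$$
*In particular $\|y'-y\|_\infty\le Cd(w)$, with $C$ independent of $w$.*

*Proof.* Suppose not. For each large $k$, take a counterexample $w_k$ with $M_0=C_0=k$, and with $\delta_0\le1/k$ so small that $d(w_k)\le k^{-3}$.

Consider the pairs $(u,y_0)$ with $u(t)\in U_k$ where $|u_k(t)|\le k$, and $u=u_k$ elsewhere. They form a complete metric space for the distance $\varrho:=\operatorname{meas}\{u\ne u'\}+|y_0-y_0'|$, and $d$ is continuous on this space. Ekeland's principle [9] gives $w_k'$ with $\varrho(w_k',w_k)\le k\,d(w_k)$ that minimizes $d+k^{-1}\varrho(\cdot,w_k')$. Then $u_k'\to\bar u$ in $L^1$ and $y_k'\to\bar y$ uniformly.

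Since $w_k$ is a counterexample, $d(w_k')>0$. So the distance to $K$ is differentiable at $\Phi(\eta_k')$, and its gradient $\mu_k$ is a unit normal to $K$ at the projection of this point. Let $-\dot p_k=p_kf_y(w_k')$ and $p_k(T)=\mu_k\Phi_{y_T}(\eta_k')$. Variations of $y_0$ and needle variations give
$$|p_k(0)+\mu_k\Phi_{y_0}(\eta_k')|\le1/k,\qquad p_kf(w_k')\le p_kf(v,y_k')+1/k,$$
the latter for all $v\in U_k$ and a.a. $t$ with $|u_k(t)|\le k$.

By (1), $f_y(w_k')\to f_y(\bar w)$ in $L^1$. Along a subsequence, $u_k$ and $u_k'$ converge a.e., $\mu_k$ converges, and $p_k$ converges uniformly. The limit contradicts normality. The last assertion follows from Gronwall's lemma. □

### 2.3. A sufficient condition

**Theorem 2.3.** *Let $\bar w$ be normal and have bounded strong quadratic growth. If* (3) *holds, then $\bar w$ has strong quadratic growth.*

*Proof.* Otherwise there are feasible $w_k$, with $y_k\to\bar y$ uniformly, such that
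$$J(w_k)\le J(\bar w)+o(\gamma_k),\qquad \gamma_k:=\|w_k-\bar w\|_2^2>0. \tag{4}$$

*a) We show that $u_k\to\bar u$ in $L^2$.* For $M>\|\bar u\|_\infty$ and some $\alpha_M\in(0,1]$, $\bar w$ is a strong minimum of $J-\alpha_M\|w-\bar w\|_2^2$ with control set $U_M$. Pontryagin's principle [19, Chapter 6] gives a cost multiplier $\lambda_M\ge0$ and an endpoint multiplier $\mu_M$, with $\lambda_M+|\mu_M|=1$.

If $\lambda_M\to0$ along a sequence $M\to\infty$, the limit contradicts normality. So for large $M$ we can rescale to $\lambda_M=1$, and obtain costates $p_M$, bounded uniformly in $M$, such that a.e.
$$H(v,\bar y,p_M)-H(\bar w,p_M)\ge\alpha_M|v-\bar u|^2,\qquad v\in U_M.$$
By (1) and (3), we can fix $M$ so large that $p:=p_M$ satisfies
$$H(v,y,p)-H(\bar w,p)\ge\tfrac12c|v-\bar u|^2\quad\text{for } v\in U\setminus U_M \text{ and } y \text{ near } \Gamma.$$
Integration by parts shows that $\int_0^Tp(\dot y_k-\dot{\bar y})\,dt\to0$. Since $H$ is uniformly continuous on bounded sets, it follows that
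$$J(w_k)-J(\bar w)=\int_0^T[H(w_k,p)-H(\bar w,p)]\,dt+o(1)\ge\min(\alpha_M,\tfrac12c)\|u_k-\bar u\|_2^2+o(1).$$
Together with (4), this proves the claim.

*b) We remove the large values of the control.* Fix $R>\max(M_0,1)$, and set
$$B_k:=\{|u_k|>R\},\qquad \beta_k:=\int_{B_k}|u_k|^2dt.$$
By a), $\beta_k\to0$. In what follows $k$ is large, and $C$ does not depend on $R$.

Replace $u_k$ by $\bar u$ on $B_k$, keeping the initial state. Since $\int_{B_k}(1+|u_k|)\,dt\le2\beta_k/R$, the state changes by at most $C\beta_k/R$. Lemma 2.2 then gives a feasible $w_k'$ with
$$\|u_k'\|_\infty\le R,\qquad\|y_k'-y_k\|_\infty\le C\beta_k/R.$$
On $B_k$ we have $|u_k'|\le M_0$. Outside $B_k$, the controls $u_k'$ and $u_k$ differ only on a set of measure at most $C\beta_k/R$, where both are bounded by $M_0$. Hence $\|w_k-w_k'\|_2^2\le C\beta_k$, and by (3),
$$\int_0^T[\ell(u_k,y_k)-\ell(u_k',y_k)]\,dt\ge c\beta_k-C\beta_k/R.$$

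Let $\Lambda(v):=\max\{|\ell_y(v,y)|;\ \operatorname{dist}(y,\Gamma)\le1\}$. This function may grow arbitrarily fast. However, $u_k'$ is bounded and tends to $\bar u$ in measure, so $\int\Lambda(u_k')\,dt\to\int\Lambda(\bar u)\,dt$, and this limit does not depend on $R$. Therefore
$$\int_0^T|\ell(u_k',y_k)-\ell(u_k',y_k')|\,dt+|\phi(\eta_k)-\phi(\eta_k')|\le C\beta_k/R.$$
For $R$ large enough we get $J(w_k)\ge J(w_k')+\frac12c\beta_k$. Bounded strong quadratic growth now gives, for some $\alpha'>0$,
$$J(w_k)-J(\bar w)\ge\alpha_R\|w_k'-\bar w\|_2^2+\tfrac12c\beta_k\ge\alpha'\gamma_k,$$
which contradicts (4). □

## 3. Systems that can stop

Condition (3) involves states off the trajectory, about which Pontryagin's principle says nothing. Theorem 3.3 shows that it is nevertheless necessary if the system can go to such a state and stay there. Proposition 3.5 shows that a hypothesis of this kind is needed.

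We shall use relaxed controls, that is, measurable families of probability measures on a compact subset of $U$. Any such control is a limit of ordinary controls with values in the same compact set, in the sense that the states converge uniformly and the integrals of bounded Carathéodory integrands converge [20]. We refer to this approximation as *chattering*.

**Definition 3.1.** The *stopping property* holds at $\bar w$ if there are $M$ and $\sigma>0$ such that, with $F(y):=\operatorname{conv}f(U_M,y)$:

(i) $-\sigma(1+|v|)^{-1}f(v,y)\in F(y)$ for all $v\in U$ and all $y$ near $\Gamma$;

(ii) whenever $a_k\to a\in\Gamma$, there are, for large $k$, solutions of $\dot y\in F(y)$ going from $a$ to $a_k$ and back in a time that tends to $0$;

(iii) $(1+\sigma)\dot{\bar y}(t)\in F(\bar y(t))$ on a set of positive measure.

Thus any motion can be undone slowly, nearby states can be visited, and a short delay can be made up.

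**Remark 3.2.** The property holds in each of the following cases.

a) $U=\mathbb R^m$ and $f(u,y)=\sum_i(u_i-b_i(y))f_i(y)$, where the $b_i$ and $f_i$ are smooth and the fields $f_i$ are bracket generating. Here (i) and (iii) are immediate, and (ii) is the Chow–Rashevskii theorem. The case $f(u,y)=u$ is the autonomous calculus of variations, where every trajectory with fixed endpoints is normal.

b) The interior of $\operatorname{conv}f(U,\bar y(t))$ contains $0$ for all $t$, and contains $\dot{\bar y}(t)$ on a set of positive measure. By compactness, for large $M$ the sets $F(y)$ contain a fixed ball centered at $0$ for all $y$ near $\Gamma$. With (1), this gives (i) and (ii). Condition (iii) holds for large $M$ and small $\sigma$.

**Theorem 3.3.** *Let $\bar w$ be normal and have the stopping property. Then $\bar w$ has strong quadratic growth iff it has bounded strong quadratic growth and* (3) *holds.*

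*Proof.* In view of Theorem 2.3, it remains to show that (2) implies (3). If (3) fails, there are $t_0\in[0,T]$, $a_k\to\bar y(t_0)$ and $v_k\in U$ such that
$$\ell(v_k,a_k)\le|v_k|^2/k-k.$$
This forces $|v_k|\to\infty$. Define $\theta_k\in(0,1)$ by $\theta_k/(1-\theta_k)=\sigma/(1+|v_k|)$. By (i), there is a probability measure $\nu_k$ on $U_M$ such that the relaxed control
$$\theta_k\delta_{v_k}+(1-\theta_k)\nu_k \tag{5}$$
has zero mean velocity at $a_k$. Set $\tau_k:=(\theta_k|v_k|^2)^{-1}$, and note that $\tau_k\to0$.

Insert the following excursion into $\bar w$ at time $t_0$: go to $a_k$ using (ii), stay there for a time $\tau_k$ using (5), and return to $\bar y(t_0)$. Its duration $s_k$ tends to $0$. Using (iii), make up this delay by running along $\bar y$ faster by the factor $1+\sigma$, on a set of original times of measure $s_k(1+\sigma)/\sigma$.

We obtain a relaxed trajectory on $[0,T]$ with the same endpoints as $\bar y$. Denote its control by $\pi_k(t)$. The stay at $a_k$ costs at most $1/k+C\tau_k$, so the total cost is at most $J(\bar w)+o(1)$.

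Outside a set whose measure tends to $0$, the control is $\bar u(\psi_k(t))$, where $\psi_k$ is nondecreasing, tends uniformly to the identity, and has derivative $1$ there. Approximating $\bar u$ in $L^1$ by continuous functions shows that this control tends to $\bar u$ in measure. Since $\tau_k\theta_k|v_k|\to0$ and $\tau_k\theta_k|v_k|^2=1$, we get
$$\int_0^T\!\!\int|v-\bar u(t)|\,\pi_k(t)(dv)\,dt\to0,\qquad\int_0^T\!\!\int|v-\bar u(t)|^2\,\pi_k(t)(dv)\,dt\to1.$$

For each fixed large $k$, chattering gives ordinary trajectories, with a common bound on the controls, for which $d$ is arbitrarily small. Lemma 2.2 applies to them and makes them feasible by an arbitrarily small change. We thus obtain feasible $w_k$ with
$$\|y_k-\bar y\|_\infty\to0,\qquad J(w_k)\le J(\bar w)+o(1),\qquad\|u_k-\bar u\|_2\to1.$$
This contradicts (2). □

We can now complete the characterization in [7]. Assume, as in that paper, that $f$ is Lipschitz and that $U=\{g\le0\}$ with $g$ of class $C^2$. Let $\bar w$ be a stationary point satisfying the qualification conditions (61) and (80) of [7]. Then the endpoint multiplier is unique; let $p$ be its costate. By [7, Lemmas 4.3 and 4.7, Theorems 4.8 and 5.5], bounded strong quadratic growth is equivalent to (a) and (b) below.

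**Corollary 3.4.** *Under these hypotheses and the stopping property, $\bar w$ has strong quadratic growth iff the following three conditions hold:*

(a) *for a representative of $\bar u$ and all $t$, the function $H(\cdot,\bar y(t),p(t))$ attains its minimum over $U$ only at $\bar u(t)$, with local quadratic growth uniformly in $t$;*

(b) *the Hessian of the Lagrangian, maximized over the multipliers, is coercive on the $L^2$ critical cone, as in* [7, (134)]*;*

(c) *the coercivity condition* (3) *holds.*

*Proof.* Only normality has to be checked. Let $G'$ be the derivative of $(u,y(0))\mapsto\Phi(\eta)$ at $\bar w$, and let $(\bar v,\bar z_0)$ be the direction in [7, (61)]. For $v$ near $\bar v$ in $L^\infty$ and small $s>0$, the control $\bar u+sv$ has values in $U$. So a pair $(\mu,p)$ as in Definition 2.1 satisfies
$$\mu G'(v,z_0)=\int_0^Tpf_u(\bar w)v\,dt\ge0\quad\text{for } (v,z_0) \text{ near } (\bar v,\bar z_0).$$
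Evaluating at $(\bar v,\bar z_0)$ shows that the inequality components of $\mu$ vanish and that $\mu G'(\bar v,\bar z_0)=0$. Hence $\mu G'=0$. The equality part of $G'$ is onto, so $\mu=0$. □

**Proposition 3.5.** *Let $U$ be unbounded and let $\bar w$ have strong quadratic growth. Assume that there are points $a_k\notin\Gamma$ with $\operatorname{dist}(a_k,\Gamma)\to0$ and $0\notin\overline{\operatorname{conv}}f(U,a_k)$. Then there is a $C^\infty$ function $\chi\ge0$, vanishing near $\mathbb R^m\times\Gamma$, such that for the running cost $\ell-\chi$ strong quadratic growth holds but* (3) *fails.*

*Proof.* Fix $k$ and $\epsilon>0$. We claim that, for $\rho$ small enough, all trajectories in a fixed tube around $\bar y$ satisfy
$$\operatorname{meas}\{|y-a_k|\le\rho\}\le\epsilon\|w-\bar w\|_2^2. \tag{6}$$
Otherwise take counterexamples $w_j$ with $\rho_j\to0$. The norms $\|w_j-\bar w\|_2$ are bounded above by $(T/\epsilon)^{1/2}$. They are bounded away from $0$, because $a_k\notin\Gamma$ and $\|y_j-\bar y\|_{H^1}\le C\|w_j-\bar w\|_2$. So a subsequence of $y_j$ converges, uniformly and weakly in $H^1$, to a function $y$ for which $S:=\{y=a_k\}$ has positive measure.

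Choose a linear form $\lambda$ with $\lambda f(v,a_k)\ge1$ for all $v\in U$. By (1),
$$\lambda\dot y_j\ge1-C(1+|u_j|)\,|y_j-a_k|.$$
Hence $\lambda\dot y\ge1$ a.e. on $S$. But $\dot y=0$ a.e. on $S$, which proves (6).

Take $v_k\in U$ with $|v_k|\to\infty$. Let $\chi_k\ge0$ be smooth and supported in $B(v_k,1)\times B(a_k,\rho_k)$, with maximum $\chi_k(v_k,a_k)=|\ell(v_k,a_k)|$. By (6), we can choose $\rho_k<\frac12\operatorname{dist}(a_k,\Gamma)$ so that
$$\int_0^T\chi_k(w)\,dt\le2^{-k-1}\alpha\|w-\bar w\|_2^2,$$
with $\alpha$ as in (2). The locally finite sum $\chi:=\sum_{k\ge1}\chi_k$ has the required properties. □

## 4. Polynomial Lagrangians

A system in which time is a state variable cannot stop. The basic example is
$$\text{Min}\ \ J(y):=\int_0^TL(t,y,\dot y)\,dt,\qquad y\in W^{1,\infty}(0,T;\mathbb R^n),\quad y(0),\ y(T)\text{ given}. \tag{7}$$
Theorem 4.3 characterizes strong quadratic growth for this problem when $L$ is a polynomial, as we assume from now on.

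### 4.1. Exceptional instants

Let $\bar y$ be a feasible $C^1$ solution of the Euler equation. With bars denoting evaluation along $\bar y$, set
$$E(t,z,v):=L(t,\bar y+z,\dot{\bar y}+v)-\bar L-\bar L_yz-\bar L_uv.$$
Then $J(\bar y+z)-J(\bar y)=\int_0^TE(t,z,\dot z)\,dt$ whenever $z(0)=z(T)=0$. By Poincaré's inequality, strong quadratic growth means that this integral is at least $\alpha\|\dot z\|_2^2$, for some $\alpha>0$, when $\|z\|_\infty$ is small.

Let $q(t,z,v)$ be the quadratic part of $E$ in $(z,v)$, and put $\Omega(z):=\int_0^Tq(t,z,\dot z)\,dt$.

**Definition 4.1.** The extremal $\bar y$ is *regular* if it satisfies the strengthened conditions of Legendre, Weierstrass and Jacobi:
$$\bar L_{uu}(t)>0\ \text{ and }\ E(t,0,v)>0\ \text{ for all } t\in[0,T],\ v\ne0;\qquad\Omega>0\ \text{ on } H_0^1\setminus\{0\}.$$
An instant $t$ is *exceptional* if $\liminf E(t',z,v)/|v|^2\le0$ as $t'\to t$ in $[0,T]$, $z\to0$ and $|v|\to\infty$. The set of exceptional instants is denoted by $\Theta$.

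Regularity is the classical characterization of bounded strong quadratic growth for (7); see [7, 14]. The analogue of (3) is $\Theta=\emptyset$.

**Lemma 4.2.** *If a regular extremal has strong quadratic growth, then $\Theta$ is finite.*

*Proof.* By the Legendre condition, $\bar y$ is analytic on a neighborhood of $[0,T]$. So $E$ is definable in the o-minimal structure of globally subanalytic sets. We use definable choice, the monotonicity theorem and uniform finiteness for this structure; see [8].

If the definable set $\Theta$ is infinite, it contains a compact interval $I\subset(0,T)$ of positive length. For $\delta\in(0,\frac12)$, the system
$$|z|<\delta,\qquad|v|>1/\delta,\qquad E(t,z,v)<\delta|v|^2$$
has a solution for a dense set of $t\in I$, hence for all but finitely many. Choose a solution $(z_\delta(t),v_\delta(t))$ that is definable in $(\delta,t)$.

There is an $N$, independent of $\delta$, such that up to finitely many points $I$ is the union of at most $N$ open intervals with the following properties. On each of them $z_\delta$ and $v_\delta$ are $C^1$, every component of $z_\delta$ is monotone, and either $|\dot z_\delta|\le1$ throughout or $|\dot z_\delta|>1$ throughout. Thus $\int_I|\dot z_\delta|\,dt\le2nN\delta$. For small $\delta$, it follows that $|\dot z_\delta|\le1$ on one of these intervals whose length exceeds $\delta$. This interval contains a compact interval $I'$, of length at most $\delta$, with $\int_{I'}|v_\delta|\,dt=1$.

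On $I'$, follow $z_\delta$ with the relaxed velocity that gives weight $\theta:=1/|v_\delta|$ to $v_\delta$ and weight $1-\theta$ to $(\dot z_\delta-\theta v_\delta)/(1-\theta)$. The latter vector has norm at most $4$. The relaxed integral of $E$ is at most $C\delta$, while that of the squared velocity is at least $1$.

Apply chattering, and join both ends to $0$ affinely in time $\delta$. We obtain a variation $z$ with
$$\|z\|_\infty\le2\delta,\qquad\int_0^TE(t,z,\dot z)\,dt\le C\delta,\qquad\|\dot z\|_2^2\ge\tfrac12.$$
Letting $\delta\to0$ contradicts quadratic growth. □

### 4.2. A corrected Jacobi condition

Let $\Theta=\{t_1,\dots,t_N\}$. Put $V_j:=\mathbb R^n$ if $0<t_j<T$, and $V_j:=\{0\}$ otherwise. Let $V:=\prod_jV_j$ and $I_j^\rho:=[t_j-\rho,t_j+\rho]\cap[0,T]$. We take $\rho$ so small that these intervals are disjoint, and that those around interior instants lie in $(0,T)$.

For $a\in V_j$ with $|a|\le\rho$, a *loop at $a$* is a Lipschitz function $z$ on $I_j^\rho$, equal to $a$ at both ends, with $\|z\|_\infty\le\rho$. Define
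$$g_j^\rho(a):=\sup\Big\{\int_{I_j^\rho}\big[\rho|\dot z|^2-E(t,z,\dot z)\big]dt;\ \ z\text{ is a loop at }a\Big\},$$
and, for $\zeta\in V$,
$$W^\rho(\zeta):=\limsup_{\varepsilon\downarrow0,\ V\ni\zeta'\to\zeta}\ \varepsilon^{-2}\sum_jg_j^\rho(\varepsilon\zeta_j'),\qquad W(\zeta):=\lim_{\rho\downarrow0}W^\rho(\zeta).$$
Constant loops give $W^\rho(\zeta)\ge-C\rho|\zeta|^2$. Extending loops by constants gives $W^{\rho'}(\zeta)\le W^\rho(\zeta)+C\rho|\zeta|^2$ for $\rho'<\rho$. So the limit exists in $[0,\infty]$. The function $W$ is positively homogeneous of degree two, and involves $L$ only for $(t,y)$ arbitrarily near the points $(t_j,\bar y(t_j))$.

**Theorem 4.3.** *A regular extremal of* (7)*, with $L$ polynomial, has strong quadratic growth iff the following three conditions hold:*

(i) *$\Theta$ is finite;*

(ii) *for some $\rho>0$ and some $C$, we have $g_j^\rho(a)\le C|a|^2$ for all $j$ and all small $a\in V_j$;*

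(iii) *$\Omega(z)>W(z(t_1),\dots,z(t_N))$ for all nonzero $z\in H_0^1$.*

*Proof.* *a) Necessity.* Condition (i) is Lemma 4.2. Take $\rho$ smaller than the growth constant $\alpha$ and than the radius of the tube in which growth holds.

Let $z$ be a small Lipschitz variation that is constant on each $I_j^\rho$. Replace it on these intervals by arbitrary loops at the same values. Quadratic growth gives
$$\sum_jg_j^\rho(z(t_j))\le\int_{[0,T]\setminus\bigcup_jI_j^\rho}\big[E(t,z,\dot z)-\alpha|\dot z|^2\big]dt. \tag{8}$$
For interior $t_j$, let $\chi_j$ be a Lipschitz cutoff equal to $1$ on $I_j^\rho$ and to $0$ on the other intervals and at $0$ and $T$. Since $g_i^\rho(0)\ge0$ for all $i$, the choices $z=0$ and $z=a\chi_j$ in (8) give (ii).

Next let $z$ be Lipschitz and constant near each $t_j$, with values $\zeta_j$ there. For small $\rho$, apply (8) to $\varepsilon\big(z+\sum_j(\zeta_j'-\zeta_j)\chi_j\big)$, the sum being over the interior instants. Let $\varepsilon\to0$ and $\zeta'\to\zeta$, and then let $\rho\to0$. We obtain
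$$W(\zeta)\le\Omega(z)-\alpha\|\dot z\|_2^2.$$
Such functions are dense among the elements of $H_0^1$ with the same values $\zeta$. This proves (iii).

*b) Sufficiency.* Suppose that there are variations $z_k$ with $\|z_k\|_\infty\to0$ and $\varepsilon_k:=\|\dot z_k\|_2>0$, such that $E_k(t):=E(t,z_k,\dot z_k)$ satisfies
$$\limsup_k\ \varepsilon_k^{-2}\int_0^TE_k\,dt\le0. \tag{9}$$
We may assume that $z_k/\varepsilon_k\to z$ uniformly and weakly in $H_0^1$. Fix a small $\rho$, and let $A$ be the closure of $[0,T]\setminus\bigcup_jI_j^{\rho/2}$.

We first estimate $E_k$ near $t_j$. Extend the restriction of $z_k$ to $I_j^{\rho/2}$ affinely to a loop at $z_k(t_j)$ on $I_j^\rho$. The added slopes tend to $0$, and $E=O(|z|^2+|v|^2)$ near the origin. Hence
$$\int_{I_j^{\rho/2}}E_k\,dt\ge\rho\int_{I_j^{\rho/2}}|\dot z_k|^2dt-g_j^\rho(z_k(t_j))-r_{jk}, \tag{10}$$
where $r_{jk}:=C\big(\rho\|z_k\|_\infty^2+\rho^{-1}(\operatorname{osc}_{I_j^{\rho/2}}z_k)^2\big)$ and $C$ does not depend on $\rho$. By uniform convergence,
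$$\limsup_k\ \varepsilon_k^{-2}r_{jk}\le C\Big(\rho\|z\|_\infty^2+\int_{I_j^\rho}|\dot z|^2dt\Big). \tag{11}$$

We now estimate $E_k$ on $A$. There is $\alpha'>0$ such that, for each $\lambda>0$,
$$E(t,a,v)\ge\alpha'|v|^2\quad\text{for } t\in A,\ |v|\ge\lambda,\text{ and } |a| \text{ small enough}.$$
For large $|v|$ this holds because $A$ is compact and disjoint from $\Theta$. For bounded $|v|$ it follows from the Legendre and Weierstrass conditions and from continuity.

Let $\lambda_k\to0$ slowly enough. Write $\dot z_k/\varepsilon_k=v_k+v_k'$, where $v_k$ is the part carried by $\{|\dot z_k|\le\lambda_k\}$. Taylor's formula gives
$$\varepsilon_k^{-2}\int_AE_k\,dt\ge\int_Aq(t,z_k/\varepsilon_k,v_k)\,dt+\alpha'\int_A|v_k'|^2dt-o(1). \tag{12}$$

Suppose that $z=0$, and take $\rho$ as in (ii). Then $g_j^\rho(z_k(t_j))\le o(\varepsilon_k^2)$ and $r_{jk}=o(\varepsilon_k^2)$. By (10), (12) and the Legendre condition, $\int_0^TE_k\,dt\ge(\alpha''-o(1))\varepsilon_k^2$ for some $\alpha''>0$. This contradicts (9).

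Suppose that $z\ne0$. Then $\varepsilon_k\to0$, and we may also require $\varepsilon_k/\lambda_k\to0$. The measure of $\{|\dot z_k|>\lambda_k\}$ tends to $0$, so $v_k\rightharpoonup\dot z$ in $L^2$. Since $q$ is convex in $v$, relations (9)–(12) give
$$0\ge\int_Aq(t,z,\dot z)\,dt-W^\rho(z(t_1),\dots,z(t_N))-C\sum_j\Big(\rho\|z\|_\infty^2+\int_{I_j^\rho}|\dot z|^2dt\Big).$$
Letting $\rho\to0$ contradicts (iii). □

The term $W$ can be finite and nonzero, already for a scalar unknown.

**Example 4.4.** On $[-T,T]$, with zero boundary values, let
$$L=u^2+(t^2+y^8)u^{20}-2y^3u^{10}.$$
The extremal $\bar y=0$ is regular for every $T$, with $\Omega(z)=\|\dot z\|_2^2$ and $\Theta\subset\{0\}$. We claim that *it has strong quadratic growth if $T<2/\pi$, and is not a strong minimum if $T>2/\pi$.*

We have $L\ge u^2-\psi$, where $\psi:=y^6/(t^2+y^8)\le|t|^{-1/2}$. So for the first claim we may assume that $\gamma:=\|\dot y\|_2^2$ is bounded. Put $a:=y(0)$, so that $a^2\le T\gamma/2$ and $|y(t)-a|^2\le\gamma|t|$. Fix $R$ and let $\|y\|_\infty\to0$.

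On $|t|\le Ra^4$ we have $y=a(1+o(1))$, so the integral of $\psi$ over this set is at most $(\pi+o(1))a^2$. Elsewhere,
$$\psi\le32a^6/t^2+128\|y\|_\infty^2\gamma^2,$$
whose integral is at most $64a^2/R+o(\gamma)$. Hence $J(y)\ge(1-\pi T/2-32T/R-o(1))\gamma$, and the first claim follows by taking $R$ large.

For the second claim, let $y=\varepsilon$ on $|t|\le R\varepsilon^4$, with the two velocities $\pm(\varepsilon^3/(t^2+\varepsilon^8))^{1/10}$ in equal proportion, and let $y$ be affine on the two remaining intervals. The relaxed cost is $\varepsilon^2(2/T-2\arctan R+o(1))$. This is negative for large $R$ and small $\varepsilon$, and chattering concludes.

Conditions (i) and (ii) of Theorem 4.3 do not depend on $T$. So it is (iii) that fails for $T>2/\pi$, although there is no conjugate point.

## 5. Undecidability

The main result of this section is Theorem 5.2. We take $T=1$ and zero boundary values in (7).

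### 5.1. Encoding a Diophantine equation

A set of integers is $\Sigma^0_2$ if it is defined by a formula $\exists i\,\forall j\,R(\cdot,i,j)$ with $R$ decidable. It is *$\Sigma^0_2$-complete* if, in addition, every $\Sigma^0_2$ set is its preimage under a computable map. In that case neither the set nor its complement is recursively enumerable.

Let $(S_e)_{e\in\mathbb N}$ be a standard enumeration of the recursively enumerable sets of positive integers. We use two known facts.

- The set $\{e;\ S_e\text{ is finite}\}$ is $\Sigma^0_2$-complete [17, Chapter IV].
- There is a polynomial $D(e,x_1,\dots,x_N)$ with integer coefficients such that
$$S_e=\{x_1;\ x\in\mathbb Z^N,\ D(e,x)=0\}\quad\text{for all } e.$$
This follows from the Davis–Putnam–Robinson–Matiyasevich theorem [13] and the four squares theorem.

Let $d\ge1$ be the degree of $D$ in $x$, and set
$$\kappa:=d+3,\qquad D_e(X):=X_0^d\,D(e,X_1/X_0,\dots,X_N/X_0).$$
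The state is
$$y=(r,a,b,X,Z,\xi)\in\mathbb R^3\times\mathbb R^{N+1}\times\mathbb C^{N+1}\times\mathbb R^2=\mathbb R^n,\qquad n=3N+8.$$
Define the following nonnegative real polynomials, whose coefficients are integers:
$$Q(y,\dot y):=\dot r^2\big(|X|^2+|Z|^2\big)+\sum_{j=0}^N\big|r\dot Z_j-i(r+Z_j)\dot X_j\big|^2,$$
$$P_e(y):=|Z|^2+\big((X_0-6r)^2+b^2-r^2\big)^2+D_e(X)^2+(aX_1-X_0)^2.$$
The equation $Q=0$ makes $r+Z_j$ turn by the angle $X_j/r$. The equation $P_e=0$ then says that the numbers of turns are integers that solve $D=0$. The variable $a$ makes the distance to the origin depend on $x_1$ alone.

**Lemma 5.1.** (i) *If $S_e$ is finite, there is $\delta>0$ such that every Lipschitz path with $y(0)=0$ and $\|y\|_\infty\le\delta$ satisfies, for all $t$,*
$$\int_0^t\sqrt{Q(y,\dot y)}\,ds+\sqrt{P_e(y(t))}\ge|r(t)|^\kappa. \tag{13}$$
(ii) *If $S_e$ is infinite, every neighborhood of $0$ contains a Lipschitz path with $Q=0$ and $\xi=0$ that joins $0$ to a point where $P_e=0$ and $r>0$.*

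*Proof.* (i) Let $\delta\le1$, and suppose that (13) fails at $t$. Then $\varrho:=|r(t)|\in(0,\delta]$. The constants below may depend on $e$, but not on $\delta$ or on the path.

Let $t_0$ be the last time before $t$ at which $|r-r(t)|=\varrho/2$. On $[t_0,t]$ we have $|r|\ge\varrho/2$ and $\int|\dot r|\,ds\ge\varrho/2$. By the first term of $Q$, there is $t'\in[t_0,t]$ with $|X(t')|+|Z(t')|\le C\varrho^{\kappa-1}$.

The functions $I_j:=(1+Z_j/r)\exp(-iX_j/r)$ therefore satisfy $|I_j(t')-1|\le C\varrho^{\kappa-2}$. Moreover,
$$\dot I_j=r^{-2}\exp(-iX_j/r)\Big[r\dot Z_j-i(r+Z_j)\dot X_j-Z_j\dot r+i(1+Z_j/r)X_j\dot r\Big],$$
so that $|\dot I_j|\le C\varrho^{-3}\sqrt Q$ on $[t_0,t]$. It follows that $|I_j(t)-1|\le C\varrho^{\kappa-3}$.

Since $|Z(t)|\le\varrho^\kappa$, we get $|\exp(-iX_j/r)-1|\le C\varrho^{\kappa-3}$ at time $t$. Hence, at that time,
$$X=2\pi rk+O(\varrho^{\kappa-2})\quad\text{for some } k\in\mathbb Z^{N+1}.$$
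Now take $\delta$ small, and use the remaining terms of $P_e$ in turn.

- The second term gives $(X_0/r-6)^2\le1+\varrho^{\kappa-2}$, whence $k_0=1$.
- Since $D_e$ is homogeneous of degree $d$ and Lipschitz on bounded sets, the third term gives $|D(e,k_1,\dots,k_N)|\le C\varrho^{\kappa-2-d}=C\varrho$. This integer must vanish, so $k_1\in S_e$.
- The fourth term gives $|ak_1-1|\le C\varrho^{\kappa-3}$.

As $|a|\le\delta$ and $S_e$ is finite, the last two conclusions are incompatible for small $\delta$.

(ii) Take a zero $(k_1,\dots,k_N)$ of $D(e,\cdot)$ with $k_1$ large. Put $k_0:=1$, and then choose $r_1>0$ small. With $X=Z=0$, move $(r,a,b)$ along a segment from $0$ to
$$\Big(r_1,\ 1/k_1,\ r_1\sqrt{1-(2\pi-6)^2}\Big).$$
Then keep $(r,a,b)$ fixed, and let
$$X_j=2\pi r_1k_js,\qquad Z_j=r_1\big(\exp(2\pi ik_js)-1\big),\qquad 0\le s\le1.$$
We have $Q=0$ on both pieces, and $P_e=0$ at the end point. □

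### 5.2. The main result

With $\omega:=\xi_1\dot\xi_2-\xi_2\dot\xi_1$, define
$$L_e(t,y,\dot y):=|\dot y|^2(1+Q)+(t+P_e)\,\dot\xi_1^4-r^{2\kappa}\dot\xi_1^3, \tag{14}$$
$$\hat L_e(y,\dot y):=|\dot y|^2(1-\omega)^2+Q+P_e^2-r^{4\kappa+2}. \tag{15}$$
The last two terms of (14) are modeled on Bolza's example [3]. Denote the corresponding integrals by $J_e$ and $\hat J_e$.

Let $\mathcal L$ be the set of polynomials $L(t,y,u)$ on $\mathbb R^{1+2n}$, with integer coefficients and of degree at most four in $u$, such that:

- $L-|u|^2$ contains only monomials of degree at least four in $(y,u)$;
- $L(t,0,u)\ge|u|^2$ for all $t\in[0,1]$ and all $u$.

Membership in $\mathcal L$ is decidable, by Tarski's theorem [18]. For every $L\in\mathcal L$, the function $\bar y=0$ is a regular extremal, with $\Omega(z)=\|\dot z\|_2^2$. Both $L_e$ and $\hat L_e$ belong to $\mathcal L$.

**Theorem 5.2.** a) *If $S_e$ is finite, there is $\delta>0$ such that every nonzero feasible $y$ with $\|y\|_\infty\le\delta$ satisfies*
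$$J_e(y)\ge\tfrac12\|\dot y\|_2^2\qquad\text{and}\qquad\hat J_e(y)>0.$$
b) *If $S_e$ is infinite, then on the feasible functions in any uniform neighborhood of $0$, $J_e$ is unbounded below and $\hat J_e$ takes negative values.*

*Proof.* a) Take $\delta\le1/4$ as in Lemma 5.1, and so small that $Q\le|\dot y|^2$ when $|y|\le\delta$. Then
$$L_e\ge\tfrac12|\dot y|^2+Q^2+G,\qquad G:=\dot\xi_1^2\Big(\tfrac12-r^{2\kappa}\dot\xi_1+(t+P_e)\dot\xi_1^2\Big).$$
We have $G\ge0$ unless $r^{4\kappa}>2(t+P_e)$. In all cases,
$$G\ge t\dot\xi_1^4-\delta^{2\kappa}|\dot\xi_1|^3\ge-\delta^{8\kappa}t^{-3}.$$
If the inequality $r^{4\kappa}>2(t+P_e)$ never holds along $y$, the estimate for $J_e$ is proved. Otherwise let $t_1$ be the infimum of the times at which it holds. Since $r$ is Lipschitz and $r(0)=0$, we have $t_1>0$.

With $\varrho:=|r(t_1)|$, continuity gives $t_1\le\varrho^{4\kappa}$ and $\sqrt{P_e(y(t_1))}\le\varrho^{2\kappa}\le\frac12\varrho^\kappa$. By Hölder's inequality and (13),
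$$\int_0^{t_1}Q^2dt\ge t_1^{-3}\Big(\int_0^{t_1}\sqrt Q\,dt\Big)^4\ge\frac{\varrho^{4\kappa}}{16\,t_1^3}\ge\frac1{16\,t_1^2}.$$
On the other hand,
$$\int_0^1G\,dt\ge-\int_{t_1}^1\delta^{8\kappa}t^{-3}dt\ge-\frac{\delta^{8\kappa}}{2t_1^2}.$$
The sum of these two bounds is nonnegative, so $J_e(y)\ge\frac12\|\dot y\|_2^2$.

We turn to $\hat J_e$. At any time $t$ where $P_e^2<r^{4\kappa+2}$, we have $\sqrt{P_e}\le\frac12|r|^\kappa$. So (13) gives
$$\int_0^1Q\,ds\ge\tfrac14r(t)^{2\kappa}\ge r(t)^{4\kappa+2}.$$
Thus $\int_0^1Q\,ds\ge\sup_t(r^{4\kappa+2}-P_e^2)$, and
$$\hat J_e(y)\ge\int_0^1|\dot y|^2(1-\omega)^2dt.$$
Since $|\omega|\le|y|\,\|\dot y\|_\infty$, this integral vanishes only if $\dot y=0$ a.e. on the set where $|y|\,\|\dot y\|_\infty<1$. As $y(0)=0$, that forces $y=0$.

b) Fix a path as in Lemma 5.1(ii), in an arbitrarily small ball, and let $r_1>0$ be the final value of $r$. Since $Q$ is quadratic in the velocity, it vanishes along every reparameterization of this path, in either direction.

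For $J_e$, proceed in three stages.

- Run through the path during $[0,\tau]$. This costs $O(1/\tau)$.
- During $[\tau,2\tau]$, move only $\xi_1$, with velocity $r_1^{2\kappa}/(4\tau)$. The displacement is $r_1^{2\kappa}/4$. Since $P_e=0$, the cost is at most $O(1/\tau)-r_1^{8\kappa}/(128\,\tau^2)$.
- Return to $0$ affinely during $[2\tau,1]$. This costs $O(1)$.

As $\tau\to0$, the total cost tends to $-\infty$.

For $\hat J_e$, move $\xi$ radially at constant speed from $0$ to a circle of radius $\rho$ during $[0,\frac14]$. Let it turn with angular velocity $\rho^{-2}$ during $[\frac14,\frac34]$, so that $\omega=1$ there, and bring it back radially during $[\frac34,1]$.

During $[\frac14,\frac34]$, let the other variables run through the path in time $\tau$, stay at its end, and run back in time $\tau$. At all other times they are zero. Then
$$\hat J_e=8\rho^2+O(\tau)-\tfrac12r_1^{4\kappa+2},$$
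which is negative for small $\rho$ and $\tau$. □

**Corollary 5.3.** *Each of the following sets is $\Sigma^0_2$-complete:*

(i) *the set of $L\in\mathcal L$ for which $0$ is a strong minimum;*

(ii) *the set of autonomous $L\in\mathcal L$ for which $0$ is a strong minimum;*

(iii) *the set of $L\in\mathcal L$ for which $0$ has strong quadratic growth.*

*By contrast, the set of autonomous $L\in\mathcal L$ for which $0$ has strong quadratic growth is decidable.*

*Proof.* Every feasible $y$ is a uniform limit of feasible polygons with rational vertices, whose slopes are uniformly bounded and converge a.e. So $0$ is a strong minimum iff there is $k$ such that $J\ge0$ on all such polygons with $\|y\|_\infty<1/k$. Since $J$ can be computed exactly on these polygons, this is a $\Sigma^0_2$ statement. The same holds for quadratic growth, using the inequality $J(y)\ge\|\dot y\|_2^2/k$.

By Theorem 5.2, the map $e\mapsto L_e$ reduces $\{e;\ S_e\text{ is finite}\}$ to the sets (i) and (iii), and the map $e\mapsto\hat L_e$ reduces it to the set (ii).

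Finally, for autonomous $L\in\mathcal L$, Theorem 3.3 shows that strong quadratic growth is equivalent to (3) with $\Gamma=\{0\}$. This is a first-order statement about real numbers, and so it is decidable [18]. □

**Remark 5.4.** Consider any recursively enumerable list of necessary conditions for a strong minimum, such that a violation of any of them can be confirmed by a finite computation. By Corollary 5.3, some $L\in\mathcal L$ satisfies them all, although $0$ is not a strong minimum. Likewise, any recursively enumerable list of sufficient conditions that can be confirmed by finite computations misses some $L\in\mathcal L$ with strong quadratic growth. Indeed, by Theorem 5.2, it misses some $L_e$ with $S_e$ finite. For $L_e$ we have $\Theta\subset\{0\}$, so it is already the local condition (ii) of Theorem 4.3 that cannot be decided.

**Remark 5.5.** Degree four is the lowest possible. Let $L$ be a polynomial of degree at most three in $u$, and let $\bar y$ be a regular extremal.

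If the cubic part of $L$ vanishes identically, the Legendre condition gives $\Theta=\emptyset$. Then strong quadratic growth holds, by Theorem 4.3.

Otherwise, arbitrarily close to the graph of $\bar y$, there is an open set of points $(t,y)$ on which $L(t,y,Rv)\le-cR^3$, for some $v$, some $c>0$ and all large $R$. Keep $y$ constant in this set for a fixed time, using the velocity $Rv$ with weight $1/R$ and a bounded opposite velocity with the remaining weight. The cost tends to $-\infty$ as $R\to\infty$, so by chattering $\bar y$ is not a strong minimum.
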